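# Chord cutting for convex optimization and classification: near-optimal oracle complexity for every gradient set in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative weights and mirror descent reach accuracy $\varepsilon$ after about $\varepsilon^{-2}$ calls to a subgradient oracle or a weak learner. This can be far from optimal when the answers come from a structured set $K$. We give one deterministic polynomial-time algorithm, chord cutting, that is nearly optimal for every $K$ and is not told $K$. Over an $\ell_p$ or Schatten-$p$ ball with $1\le p\le2$, it makes $O(\log^5(3n/\varepsilon))\,(1+\mathrm{fat}_\varepsilon(K))$ calls, where $\mathrm{fat}$ is the fat-shattering dimension. Every randomized algorithm needs $\mathrm{fat}_\varepsilon(K)/4-1$ calls, even if it knows $K$ and has unlimited time. This yields an efficient online classifier with a nearly optimal mistake bound on every instance set. We also determine, up to logarithmic factors, the deterministic complexity of minimizing over these balls a convex function that is smooth in an arbitrary seminorm.

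## I. Introduction

Many learning procedures are loops around an expensive subroutine. The procedure proposes a weight vector, and a weak learner, a best response or a subgradient routine returns a direction in which the proposal is wrong. The number of such calls is a basic measure of cost in boosting, online classification and convex optimization.

There are two standard ways to choose the proposals. Mirror descent [13], with its relatives Winnow [11] and margin-maximizing boosting [15], needs $\tilde O(\varepsilon^{-2})$ calls. Cutting-plane methods [10], [19] need $O(n\log(n/\varepsilon))$ calls in dimension $n$. Together they are nearly optimal when the oracle may return any vector of dual norm at most one.

In applications, however, the answers lie in a smaller set $K$, determined by the features or by the base class. Both bounds can then be too large by polynomial factors. Srebro and Sridharan [17], [18] showed that the fat-shattering dimension of $K$ is a lower bound on the number of calls, and raised the question of a matching upper bound. Guzmán [7] asked for the complexity when the domain is an $\ell_p$ ball and regularity is measured in a different $\ell_q$ norm. For boosting, Alon, Gonen, Hazan and Moran [2] proved that a weighted vote of halfspaces in $\mathbb R^d$ with edge $\gamma$ requires $\tilde\Omega(\gamma^{-2d/(d+1)})$ calls, which leaves room below the classical $\gamma^{-2}$.

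The closest earlier work is that of Bullins, Guzmán, Martínez-Rubio and Molina [5]. They treat the nonsmooth form of Guzmán's question by bounding the minimax value of an online game through the sequential fat-shattering dimension. That game is defined by $K$, and a bound on its value does not provide an efficient strategy for a general $K$. Efficient methods such as the second-order Perceptron [6] do adapt to the data, but through its spectrum in one fixed Euclidean norm. This leaves the following problem.

> Is there a polynomial-time algorithm whose number of calls is nearly optimal for every set $K$? Can it work without knowing $K$?

We answer both questions affirmatively for all $\ell_p$ and Schatten-$p$ balls with $1\le p\le 2$. To our knowledge, the first was open already for the $\ell_1$ ball with $K$ known. There are three contributions.

1. We construct a deterministic polynomial-time algorithm whose number of calls is controlled by the ordinary fat-shattering dimension of the answers it actually receives.
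2. We deduce its near optimality for nonsmooth optimization and online classification, with the same accuracy in the upper and lower bounds.
3. We accelerate it, and obtain the complexity of smooth convex optimization in every seminorm.

Our subject is arbitrary $K$. We claim no priority for the rates, or their efficient attainment, in the special case of $\ell_p/\ell_q$ pairs.

Section II describes the algorithm and Section III states the results. Sections IV–VI contain the proofs, and Section VII discusses what remains open.

## II. Chord cutting

Fix $1\le p\le2$. Let $(E,\|\cdot\|)$ be one of the following spaces:

- $\mathbb R^n$ with the $\ell_p$ norm;
- the symmetric $n\times n$ matrices with the Schatten-$p$ norm;
- the $n_1\times n_2$ matrices with the Schatten-$p$ norm, where $n=n_1+n_2$.

Write $\mathcal B$ for its unit ball, and $\mathcal B_*$ for the unit ball of the dual norm $\|\cdot\|_*$.

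In all cases we regard $E$ as a subspace of the symmetric $n\times n$ matrices with the Schatten norm $\|\cdot\|_p$. A vector becomes a diagonal matrix, and a rectangular matrix $x$ becomes $2^{-1/p}\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$. There is a projection $\Pi$ of norm one from all $n\times n$ matrices onto $E$. It symmetrizes and then discards the unused entries, and both operations are averages of isometries.

Let $X\subseteq\mathcal B$ be compact and convex. In round $t$ of the *cutting game*, the learner plays $x_t\in X$ and receives an arbitrary $g_t\in\mathcal B_*$. A point $x^*\in X$ **$\varepsilon$-survives** the round if
$$
\langle g_t,x_t-x^*\rangle\ge\varepsilon .
$$
The learner wants to ensure that no point survives for long. For example, if $g_t$ is a subgradient of a convex function at $x_t$, then a minimizer survives as long as the error of $x_t$ is at least $\varepsilon$.

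Volumetric methods measure progress by a determinant on the whole space, and so they pay for every dimension. Our determinant involves only directions in which the learner was free to move. In each round we find a chord of the current sublevel set that is nearly longest along the new cut, and we record it.

We use the convex regularizer
$$
R(x)=\operatorname{tr}|x|^r,\qquad r=\max\{p,\ 1+1/\log(3n)\}\in(1,2].
$$
All $n\times n$ matrices satisfy $\|Y\|_r\le\|Y\|_p\le e\|Y\|_r$. In particular, $0\le R\le1$ on $\mathcal B$. The only accuracy parameter is a floor $\varepsilon_0\in(0,1]$.

**Algorithm 1 (one epoch of chord cutting, of length $T$).**

*Step 1 (Initialization).* Set $\eta=\varepsilon_0/10$, $\kappa=10^{11}$, $\Psi_0=0$, $V_0=\frac T2R$ and $t=1$.

*Step 2 (Centering).* With $m_{t-1}=\min_XV_{t-1}$, find $x_t\in X$ such that $V_{t-1}(x_t)\le m_{t-1}+1$. Play $x_t$ and receive $g_t$.

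*Step 3 (Chord search).* Let $Q_t=\{x\in X:V_{t-1}(x)\le V_{t-1}(x_t)+2\}$. Find $z_t\in Q_t$ such that $v_t=x_t-z_t$ and $w_t=\langle g_t,v_t\rangle+\eta$ satisfy
$$
w_t\ge\eta,\qquad w_t\ge\max_{x\in Q_t}\langle g_t,x_t-x\rangle. \tag{1}
$$

*Step 4 (Update).* Define
$$
s_t(x)=1+\frac{\langle g_t,x_t-x\rangle}{w_t},\qquad
A_t(x)=\left(\frac{\langle g_j,v_i\rangle}{w_j\,s_j(x)}\right)_{j,i\le t},
$$
$$
\Psi_t=\log\det(I+A_tA_t^\top),\qquad
V_t=\frac T2R-\sum_{j\le t}\log s_j+\kappa\Psi_t .
$$
The rows of $A_t$ are indexed by $j$, and $V_t=+\infty$ wherever some $s_j\le0$. If $t<T$, pass to round $t+1$ and return to Step 2.

*Chord cutting* runs fresh epochs of lengths $T=1,2,4,\dots$.

The sum of a logarithmic and a volumetric barrier goes back to Vaidya [19]. Lee, Sidford and Wong [10] add a Euclidean regularizer, and a related potential is used for portfolio selection in [9]. Here the determinant pairs past cuts with past chords, and the chord also sets the scale $w_t$ of the new cut. These choices make the progress argument independent of the regularizer. The use of determinants to obtain class-dependent rates has a precedent in Siegel and Xu's analysis of the orthogonal greedy algorithm [16].

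## III. Theoretical behavior of chord cutting

Vectors $g_1,\dots,g_k$ are **$\varepsilon$-shattered** if for every $\sigma\in\{\pm1\}^k$ some $x\in\mathcal B$ has $\sigma_j\langle g_j,x\rangle\ge\varepsilon$ for all $j$. Let $\mathrm{fat}_\varepsilon(K)$ be the largest size of an $\varepsilon$-shattered subset of $K$. Shattered vectors satisfy
$$
\Big\|\sum_ja_jg_j\Big\|_*\ge\varepsilon\sum_j|a_j|\qquad(a\in\mathbb R^k). \tag{2}
$$
They are therefore linearly independent, and $\mathrm{fat}_\varepsilon(K)\le n^2$.

The following assumption is needed only for the running time.

**Assumption 1.** The set $X$ is given by its affine hull and a separation oracle. It contains a Euclidean ball of radius $e^{-n}$ in that hull.

It holds for $\mathcal B$, the probability simplex and the set of density matrices. We count real arithmetic operations, with logarithms, powers and symmetric eigendecompositions as primitives. Throughout, $C$ denotes absolute constants that may change from line to line, and $L=\log(3n/\varepsilon_0)$.

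**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If, for some $\varepsilon\ge\varepsilon_0$, a point of $X$ $\varepsilon$-survives the first $N$ rounds of chord cutting, then*
$$
N\le C_0L^5\big(1+\mathrm{fat}_\varepsilon(\{g_1,\dots,g_N\})\big).
$$
*Under Assumption 1, the first $N$ rounds take time polynomial in $n$, $N$ and $L$, whatever the answers are.*

One run thus serves every set of answers and every accuracy above the floor. The next theorem shows that its bound cannot be improved by more than the logarithmic factor. A first-order oracle returns the value of $F$ and a subgradient at the queried point.

**Theorem 2.** *Let $K\subseteq\mathcal B_*$ and $\varepsilon\ge\varepsilon_0$.*

*(i) Let $F$ be convex and continuous on $X$, with an oracle whose subgradients lie in $K$. After more than $C_0L^5(1+\mathrm{fat}_\varepsilon(K))$ calls, the best point played by chord cutting has error less than $\varepsilon$.*

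*(ii) Let $X=\mathcal B$ and $K=-K$. Suppose a randomized algorithm makes at most $q$ calls and, on every such problem, has error less than $\varepsilon$ with probability at least $1/2$. Then $q\ge\mathrm{fat}_\varepsilon(K)/4-1$.*

Part (ii) is the lower bound of [17], in the randomized form given by the method of [4]. We include its short proof. Together, the two parts show that knowledge of $K$ and unlimited computation save at most a factor $O(L^5)$ in calls.

**Corollary 1 (online classification).** *Suppose labelled examples $(g,y)\in K\times\{\pm1\}$ arrive in any order, where $K\subseteq \mathcal B_*$. Suppose some $x^*\in\mathcal B$ has $y\langle g,x^*\rangle\ge\varepsilon\ge\varepsilon_0$ on all of them. A polynomial-time learner that does not know $K$ makes at most $C_0L^5(1+\mathrm{fat}_\varepsilon(K))$ mistakes. Every learner can be forced to make $\mathrm{fat}_\varepsilon(K)/2$ mistakes in expectation.*

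**Corollary 2 (margin maximization).** *Let a class of $\pm1$-valued hypotheses realize at most $C_1s^d$ patterns on any $s\ge1$ points, where $d>1$. Suppose a weak learner returns a member of the class with edge at least $\gamma$ for every weighting of $n$ examples. With $\varepsilon_0=\varepsilon$, one can find a convex combination of the returned hypotheses whose margins all exceed $\gamma-\varepsilon$, using polynomial time and $O_{d,C_1}(L^6\varepsilon^{-2d/(d+1)})$ calls.*

The classical bound for this task is $O(\varepsilon^{-2}\log n)$ [15]. For halfspaces and $\varepsilon=\gamma$, the exponent in Corollary 2 is that of the lower bound in [2].

We turn to smooth functions. Let $K\subseteq\mathcal B_*$ be symmetric, convex and compact, and put $|v|_K=\max_{g\in K}\langle g,v\rangle$. Up to scaling, every seminorm has this form. A differentiable convex function $F$ is **$K$-smooth** if
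$$
F(u)\le F(y)+\langle\nabla F(y),u-y\rangle+\tfrac12|u-y|_K^2\qquad(u,y\in X).
$$

**Theorem 3.** *Let $\varepsilon=\varepsilon_0$ and $k_\varepsilon=\min\{k\ge1:\mathrm{fat}_{\sqrt{k\varepsilon}}(K)<k\}$.*

*(i) A deterministic algorithm reaches error at most $\varepsilon$ on every $K$-smooth function within $CL^7k_\varepsilon$ calls. Under Assumption 1 it runs in polynomial time, apart from at most one proximal step (8) in $|\cdot|_K$ per call.*

*(ii) If $X=\mathcal B$, every deterministic algorithm with this guarantee needs at least $k_\varepsilon/(CL)-1$ calls.*

The Euclidean case illustrates both rates.

**Corollary 3.** *Let $K$ be the Euclidean unit ball, and let $\omega=\mathbf E\|\xi\|_*$ for a standard Gaussian $\xi$. Then $\tilde O(1+\omega/\varepsilon)$ calls suffice in Theorem 2, and $\tilde O(1+(\omega^2/\varepsilon)^{1/3})$ calls suffice in Theorem 3.*

Here $\omega\le C\sqrt{\log(2n)}$ for the $\ell_1$ ball, and $\omega\le C\sqrt n$ for the trace-norm ball.

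## IV. Proof of Theorem 1

We first show that a surviving point forces the matrix $(\langle g_j,v_i\rangle)$ to have a large regularized determinant. We then show that all the chords are short relative to a single ellipsoid inside $\mathcal B$. These two facts produce a shattered set.

Fix an epoch of length $T$, and write
$$
\Lambda=\log(3nT/\varepsilon_0),\qquad J(x,y)=\frac{R(x)+R(y)}2-R\Big(\frac{x+y}2\Big).
$$
The Euclidean length of a vector is denoted by $|\cdot|$. The domain of $V_t$ contains $x_t$. Also $V_t\to\infty$ when some $s_j\to0$, so its sublevel sets are compact. Thus the algorithm is well defined.

**Lemma 1.** *The function $V_t$ is convex, and for $x,y$ in its domain,*
$$
\frac T2J(x,y)+\sum_{j\le t}\log\frac{s_j(x)+s_j(y)}{2\sqrt{s_j(x)s_j(y)}}\le\frac{V_t(x)+V_t(y)}2-m_t. \tag{3}
$$
*Let $b\in\mathbb R^t$ be the last row of $A_t(x)$, and let $c\in\mathbb R^{t-1}$ be its last column without the last entry. Then*
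$$
\log\Big(1+\frac{b_t^2}{1+|c|^2}\Big)\le\Psi_t(x)-\Psi_{t-1}(x)\le\log(1+|c|^2)+\log(1+|b|^2). \tag{4}
$$

*Proof.* Expansion in principal minors gives
$$
e^{\Psi_t(x)}=\sum_{S\subseteq[t]}d_S\prod_{j\in S}s_j(x)^{-2},
$$
with constants $d_S\ge0$. So $\Psi_t$ is a log-sum-exp of convex functions, and is convex. To obtain (3), add the midpoint convexity gaps of the three terms of $V_t$, discard the gap of $\Psi_t$, and use $V_t(\frac{x+y}2)\ge m_t$.

Let $A'$ be $A_t(x)$ without its last row, and put $W=I+A'^\top A'$. Then
$$
\det W=\det(I+A_{t-1}A_{t-1}^\top+cc^\top),
$$
which lies between $e^{\Psi_{t-1}}$ and $(1+|c|^2)e^{\Psi_{t-1}}$. Moreover $e^{\Psi_t}=\det(W+bb^\top)=(1+b^\top W^{-1}b)\det W$. Finally,
$$
b_t^2/W_{tt}\le b^\top W^{-1}b\le|b|^2,\qquad W_{tt}=1+|c|^2 .
$$
This proves (4). ∎

**Lemma 2.** *The following hold in every round.*

*(i) $m_t\le m_{t-1}+C\Lambda$.*

*(ii) If $x^*$ $\varepsilon$-survives round $t$ and $\varepsilon\ge\varepsilon_0$, then $m_t-m_{t-1}+\log s_t(x^*)\ge1$.*

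*(iii) $J(x_t,z_t)\le4/T$. Moreover, $J(y,y')\le C\Lambda(1+|t-t'|)/T$ for $y\in Q_t$ and $y'\in Q_{t'}$.*

*Proof.* Let $y\in Q_t$ and $\varrho_j=s_j(y)/s_j(x_t)$ for $j<t$. Apply (3) to $V_{t-1}$ at $x_t$ and $y$. The right side is at most $2$. Hence $J(x_t,y)\le4/T$ and
$$
\prod_{j<t}\Big(1+\frac{(\varrho_j-1)^2}{4\varrho_j}\Big)\le e^4 .
$$
It follows that $\sum_j(\varrho_j-1)^2/\varrho_j\le4(e^4-1)<215$. Therefore $1/220\le\varrho_j\le220$ and $\sum_j(\varrho_j-1)^2\le220^2$.

The vector $c$ of Lemma 1 has entries $c_j=(s_j(z_t)-s_j(x_t))/s_j(x)$. Using the preceding bounds for $y=z_t$ and for $y=x$, we get
$$
|c|^2\le220^4\qquad\text{for }x\in Q_t. \tag{5}
$$

(i) At $x=x_t$ we have $s_t=1$ and $|b|^2\le4T/\eta^2$. By (4) and (5), $m_t\le V_t(x_t)\le m_{t-1}+C\Lambda$.

(ii) Let $x$ be in the domain of $V_t$. Suppose first that $x\notin Q_t$, so that $h=V_{t-1}(x)-V_{t-1}(x_t)>2$. By convexity, $x_t+\frac2h(x-x_t)\in Q_t$. Then (1) gives $s_t(x)\le1+h/2$. Since $\Psi_t\ge\Psi_{t-1}$,
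$$
V_t(x)\ge m_{t-1}+h-\log(1+h/2)\ge m_{t-1}+1 .
$$
If instead $x\in Q_t$, then $s_t(x)\le2$, and
$$
V_t(x)\ge m_{t-1}-\log2+\kappa\big(\Psi_t(x)-\Psi_{t-1}(x)\big).
$$

Suppose that $\langle g_t,v_t\rangle\ge\eta$. Then $w_t\le2\langle g_t,v_t\rangle$, so $b_t\ge1/4$ when $x\in Q_t$. By (4) and (5),
$$
\kappa\big(\Psi_t(x)-\Psi_{t-1}(x)\big)\ge\kappa\log\Big(1+\frac1{16(1+220^4)}\Big)\ge2 .
$$
Thus $m_t\ge m_{t-1}+1$. The claim follows because $s_t(x^*)\ge1$.

Otherwise $w_t\le2\eta$, so $s_t(x^*)\ge1+\varepsilon/(2\eta)\ge6$. Since $m_t\ge m_{t-1}-\log2$ and $\log3>1$, the claim holds again.

(iii) The first bound was proved above. For the second, let $t\le t'$. Every $s_j$ is at most $1+2/\eta$ on $X$, and $\Psi_{t-1}\le\Psi_{t'-1}$. Therefore
$$
V_{t-1}(y')\le V_{t'-1}(y')+C\Lambda(t'-t)\le m_{t-1}+3+C\Lambda(t'-t),
$$
where the last step uses (i). Now apply (3) to $V_{t-1}$ at $y$ and $y'$. ∎

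The next lemma contains what we need about the geometry. Let $\phi(u)=\operatorname{sgn}(u)|u|^{r/2}$ be the Mazur map, applied to symmetric matrices through their eigenvalues. Put $a=1-r/2$, with the convention $|x|^0=I$.

**Lemma 3.** *For symmetric matrices $x,y$,*
$$
\|\phi(x)-\phi(y)\|_2^2\le32\log(3n)\,J(x,y).
$$
*Moreover, $x-y=|x|^aD+D|y|^a$ for a matrix $D$ with $\|D\|_2\le2\|\phi(x)-\phi(y)\|_2$.*

*Proof.* Let $\lambda,\nu$ be real numbers with $M=\max(|\lambda|,|\nu|)>0$. Then
$$
\tfrac12M^{-a}|\lambda-\nu|\le|\phi(\lambda)-\phi(\nu)|\le2M^{-a}|\lambda-\nu|. \tag{6}
$$
The lower bound follows from $\phi'\ge\frac r2M^{-a}$ almost everywhere on $[-M,M]$. For the upper bound with equal signs, use $u^{r/2}\ge uM^{-a}$ for $0\le u\le M$. With opposite signs, use $|\lambda-\nu|\ge M$.

The function $\psi(u)=|u|^r$ is $r(r-1)M^{-2a}$-strongly convex on $[-M,M]$. Together with (6), this gives
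$$
\psi(\lambda)-\psi(\nu)-\psi'(\nu)(\lambda-\nu)\ge\tfrac{r-1}8(\phi(\lambda)-\phi(\nu))^2 .
$$
Write $x=\sum_i\lambda_ie_ie_i^\top$ and $y=\sum_j\nu_jf_jf_j^\top$ in orthonormal eigenbases, and put $o_{ij}=e_i^\top f_j$. Multiply the last inequality for $(\lambda_i,\nu_j)$ by $o_{ij}^2$ and sum. We obtain
$$
R(x)-R(y)-\operatorname{tr}\big(\psi'(y)(x-y)\big)\ge\tfrac{r-1}8\|\phi(x)-\phi(y)\|_2^2 .
$$
Apply this to the pairs $(x,\frac{x+y}2)$ and $(y,\frac{x+y}2)$ and average. The linear terms cancel, and the triangle inequality gives $J(x,y)\ge\frac{r-1}{32}\|\phi(x)-\phi(y)\|_2^2$.

For the second claim, define $D$ by
$$
e_i^\top Df_j=\frac{\lambda_i-\nu_j}{|\lambda_i|^a+|\nu_j|^a}\,o_{ij},
$$
with $0/0=0$. The identity holds entry by entry in these bases, and (6) gives the norm bound. ∎

**Lemma 4.** *There are a Euclidean space $\mathcal H$, a linear map $\Gamma:\mathcal H\to E$ of norm at most one, and vectors $u_t\in\mathcal H$ such that*
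$$
v_t=\Gamma u_t\quad(t\le T),\qquad\sum_{t\le T}|u_t|^2\le\beta:=C\Lambda^5 .
$$

*Proof.* Let $\phi_0,\dots,\phi_{2T-1}$ be the images of $x_1,z_1,\dots,x_T,z_T$ under $\phi$. We have $\|\phi_0\|_2\le1$. By Lemmas 2(iii) and 3,
$$
\|\phi_i-\phi_j\|_2^2\le C\Lambda^2|i-j|/T .
$$

We use the dyadic argument of Rademacher and Menshov to dominate all the $\phi_i^2$ by one matrix. Put $q=\lceil\log_2(2T)\rceil$. Consider the increments $\phi_{(k+1)2^l}-\phi_{k2^l}$ with $0\le l<q$, $k\ge0$ and $(k+1)2^l<2T$. For each $l$, their squared norms sum to at most $C\Lambda^2$. By the binary expansion of $i$, each $\phi_i$ is $\phi_0$ plus at most one increment from each level. Define
$$
\mu=\frac In+(q+1)\Big(\phi_0^2+\sum_ZZ^2\Big),
$$
where $Z$ runs over all the increments. For any vector $\xi$, Cauchy–Schwarz gives $|\phi_i\xi|^2\le\xi^\top\mu\xi$. Thus
$$
|x_t|^r\preceq\mu,\qquad|z_t|^r\preceq\mu,\qquad1\le\operatorname{tr}\mu\le C\Lambda^4 .
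$$

Let $\theta=a/r=1/r-1/2\in[0,\frac12]$. The map $Y\mapsto Y^{2\theta}$ is operator monotone by the Löwner–Heinz theorem. Hence $|x_t|^{2a}\preceq\mu^{2\theta}$ and $|z_t|^{2a}\preceq\mu^{2\theta}$. Equivalently, $\mu^{-\theta}|x_t|^a$ and $|z_t|^a\mu^{-\theta}$ have operator norm at most one.

Let $\bar\mu=\mu/\operatorname{tr}\mu$. Take $\mathcal H$ to be the pairs of $n\times n$ matrices with the Frobenius norm, and set
$$
\Gamma(Y,Y')=\frac1{2e}\,\Pi\big(\bar\mu^\theta Y+Y'\bar\mu^\theta\big).
$$
Hölder's inequality for Schatten norms gives $\|\bar\mu^\theta Y\|_r\le\|Y\|_2$, and likewise for $Y'$. Since $\|\cdot\|_p\le e\|\cdot\|_r$, the map $\Gamma$ has norm at most one.

Let $D_t$ be the matrix of Lemma 3 for $(x_t,z_t)$. By Lemma 2(iii), $\|D_t\|_2^2\le C\Lambda/T$. The vector
$$
u_t=2e\big(\bar\mu^{-\theta}|x_t|^aD_t,\ D_t|z_t|^a\bar\mu^{-\theta}\big)
$$
satisfies $\Gamma u_t=v_t$ and $|u_t|^2\le8e^2(\operatorname{tr}\mu)\|D_t\|_2^2\le C\Lambda^5/T$. ∎

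**Lemma 5.** *Let $|h_1|,\dots,|h_T|\le1$ and $\alpha,\lambda>0$. Suppose that*
$$
\log\det\Big(I+\lambda\sum_jh_jh_j^\top\Big)\ge2\alpha T,
$$
*and put $\tau=\sqrt{\alpha/\lambda}$. Then $\tau<1$, and there is a set $S\subseteq[T]$ with $|S|\ge\alpha T/\log(\tau^{-2})$ such that each $h_j$, $j\in S$, is at distance at least $\tau$ from the span of the others in $S$.*

*Proof.* Let $d(S)$ be the Gram determinant of $(h_j)_{j\in S}$, with $d(\emptyset)=1$. Choose $S$ to maximize $d(S)\tau^{-2|S|}$, and call the maximum $M$. Then
$$
e^{2\alpha T}\le\sum_{S'\subseteq[T]}\lambda^{|S'|}d(S')\le M(1+\lambda\tau^2)^T\le Me^{\alpha T}.
$$
Since $d(S)\le1$, we get $\tau^{-2|S|}\ge e^{\alpha T}$. This gives $\tau<1$ and the size bound. The squared distance in question equals $d(S)/d(S\setminus\{j\})$, which is at least $\tau^2$ by maximality. ∎

*Proof of Theorem 1.* We bound the number of rounds first and the running time second.

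**Number of rounds.** The first $N\ge1$ rounds contain a complete epoch of length $T>N/4$. Index its rounds by $1,\dots,T$, and let $x^*$ be the surviving point. Summing Lemma 2(ii) and using $m_0\ge0$,
$$
T\le m_T+\sum_t\log s_t(x^*)\le\frac T2R(x^*)+\kappa\Psi_T(x^*).
$$
Thus $\Psi_T(x^*)\ge4\alpha T$, where $\alpha=1/(8\kappa)$.

Take $\Gamma$ and $u_t$ from Lemma 4. Put $h_j=\Gamma^*g_j$, so that $|h_j|\le1$ and $\langle g_j,v_i\rangle=\langle h_j,u_i\rangle$. Let $H=\sum_jh_jh_j^\top$ and $U=\sum_iu_iu_i^\top$. Since $w_js_j(x^*)\ge\varepsilon$, Sylvester's identity gives
$$
4\alpha T\le\Psi_T(x^*)\le\log\det(I+\varepsilon^{-2}HU).
$$

Positive semidefinite matrices satisfy $\det(I+PP')\le\det(I+P)\det(I+P')$. Indeed,
$$
\det(I+PP')\le\det(I+P+P^{1/2}P'P^{1/2})=\det(I+P)\det\big(I+P'^{1/2}P(I+P)^{-1}P'^{1/2}\big),
$$
and $P(I+P)^{-1}\preceq I$. Apply this with $P=\lambda H$ and $P'=U/(\lambda\varepsilon^2)$, where $\lambda=\beta/(2\alpha T\varepsilon^2)$. Since $\log\det(I+P')\le\operatorname{tr}P'\le2\alpha T$, we obtain
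$$
\log\det(I+\lambda H)\ge2\alpha T .
$$

Lemma 5 now applies with $\tau^2=2\alpha^2T\varepsilon^2/\beta$. As $\log(\tau^{-2})\le C\Lambda$, it gives a set $S$ with $|S|\ge T/(C\Lambda)$. Keep
$$
k=\min\{|S|,\ \lfloor\alpha^2T/\beta\rfloor\}
$$
of its indices. Then $T\le C\Lambda^5(k+1)$.

By the distance property, the kept vectors have a biorthogonal system $(h_j')$ with $|h_j'|\le1/\tau$. For uniform random signs,
$$
\mathbf E\Big|\varepsilon\sum_j\sigma_jh_j'\Big|^2\le\frac{k\varepsilon^2}{\tau^2}\le\frac12 .
$$
So for at least half of the sign vectors, $x_\sigma=\Gamma(\varepsilon\sum_j\sigma_jh_j')$ lies in $\mathcal B$. It satisfies $\langle g_j,x_\sigma\rangle=\varepsilon\sigma_j$. By the Sauer–Shelah lemma, a family containing half of $\{\pm1\}^k$ realizes all patterns on some $\lfloor k/2\rfloor$ coordinates. The corresponding $g_j$ are $\varepsilon$-shattered. Therefore
$$
T\le C\Lambda^5\big(1+\mathrm{fat}_\varepsilon(\{g_1,\dots,g_T\})\big). \tag{7}
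$$
Since $\mathrm{fat}_\varepsilon\le n^2$ and $\Lambda^5\le C(nT/\varepsilon_0)^{1/2}$, inequality (7) implies $T\le Cn^5/\varepsilon_0$. Hence $\Lambda\le CL$, and the bound on $N$ follows.

**Running time.** Steps 2 and 3 are convex programs with explicit values, gradients and separating hyperplanes. We use the standard guarantee of the ellipsoid method. If a set $Y$ of feasible points contains a ball of radius $\varrho$, then in $\mathrm{poly}(n,\log(1/\varrho))$ steps the method finds a feasible point whose objective is at most the supremum over $Y$.

By Lemma 2(i), $m_{t-1}\le CT\Lambda$. Let $y\in X$ satisfy $V_{t-1}(y)\le m_{t-1}+3$. Since $R,\Psi_{t-1}\ge0$ and every $s_j\le1+2/\eta$, we have $s_j(y)\ge e^{-CT\Lambda}$ for $j<t$.

On $Y=(1-\vartheta)y+\vartheta X$, each $s_j$ differs from $s_j(y)$ by at most $2\vartheta/\eta$, and $R\le R(y)+\vartheta$. By the expansion in Lemma 1, $\Psi_{t-1}$ is $2$-Lipschitz in each $\log s_j$. So we can choose $\vartheta=e^{-CT\Lambda}\le\eta/4$ such that $V_{t-1}\le V_{t-1}(y)+\eta/4$ on $Y$.

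For Step 2, take $y$ to be a minimizer of $V_{t-1}$. For Step 3, let $\hat z$ minimize $\langle g_t,\cdot\rangle$ on $Q_t$, and take $y=(1-\frac\eta4)\hat z+\frac\eta4x_t$. Then $Y\subseteq Q_t$, and every point of $Y$ is optimal to within $\eta$. Choosing the better of the computed point and $x_t$ gives (1).

In both cases $Y$ contains a ball of radius $\vartheta e^{-n}$. Every epoch begun during the first $N$ rounds has $T\le N$, so the total time is polynomial. ∎

## V. Proofs of Theorem 2 and the corollaries

*Proof of Theorem 2.* (i) Let $x^*$ be a minimizer. If every played point had error at least $\varepsilon$, then $\langle g_t,x_t-x^*\rangle\ge F(x_t)-F(x^*)\ge\varepsilon$ in every round. This contradicts Theorem 1.

(ii) Let $g_1,\dots,g_k\in K$ be $\varepsilon$-shattered. Draw uniform signs and put $F(x)=\max_j\sigma_j\langle g_j,x\rangle$. Then $\min_{\mathcal B}F\le-\varepsilon$.

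On a query $x$, the oracle scans the indices in decreasing order of $|\langle g_j,x\rangle|$. It stops at the first one with $\sigma_j\langle g_j,x\rangle\ge0$. This index attains the maximum, and the oracle returns the subgradient $\sigma_jg_j$. If the scan never stops, all signs have been inspected and the oracle uses any maximizing index.

The answer depends only on inspected signs. A sign inspected for the first time stops the scan with conditional probability at least $1/2$. Hence each scan inspects at most two new signs in expectation.

Treat the output as one more query. Error less than $\varepsilon$ forces $F<0$ there, so all $k$ signs have been inspected. By Markov's inequality, this has probability at most $2(q+1)/k$. ∎

*Proof of Corollary 1.* Take $X=\mathcal B$ and predict with the sign of $\langle g,x_t\rangle$. After a mistake, answer chord cutting with $-yg$. Then $x^*$ $\varepsilon$-survives every round. Changing the signs of vectors does not affect shattering, so Theorem 1 applies. For the lower bound, present a shattered set with random labels. ∎

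*Proof of Corollary 2.* Let $p=1$ and let $X$ be the simplex. Represent a hypothesis by its vector $g\in\{\pm1\}^n$ of margins on the examples. The weak learner guarantees $\langle g_t,x_t\rangle\ge\gamma$.

Once no point has survived all rounds, linear programming duality gives convex weights $a_t$ with $\sum_ta_t\langle g_t,x_t-x\rangle<\varepsilon$ for all $x\in X$. Taking $x$ to be a vertex shows that every coordinate of $\sum_ta_tg_t$ exceeds $\gamma-\varepsilon$.

It remains to bound the size $k$ of a shattered set. We use the following theorem of Matoušek, Welzl and Wernisch [12]. If any $s$ sets of a system on $k$ elements split the elements into $O(s^d)$ classes, where $d>1$, then its discrepancy is $O(k^{1/2-1/(2d)}\sqrt{\log(2k)})$.

Take the $k$ hypotheses as elements. Take as sets the whole ground set and, for each example, the hypotheses equal to $+1$ on it. The resulting signs and (2) give $\varepsilon k=O(k^{1/2-1/(2d)}\sqrt{\log(2k)})$. Since $k\le n$, we have $k=O(L\varepsilon^{-2d/(d+1)})$. ∎

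*Proof of Corollary 3.* Banaszczyk's theorem [3] states that vectors of Euclidean length at most one have a signed sum in $5W$, for any convex body $W$ of Gaussian measure at least $1/2$. Take $W=2\omega\mathcal B_*$. Then (2) gives $\mathrm{fat}_\varepsilon(K)\le10\omega/\varepsilon$. Consequently $k_\varepsilon\le1+(100\omega^2/\varepsilon)^{1/3}$. ∎

## VI. Proof of Theorem 3

The upper bound couples chord cutting with gradient steps through a line search, following the pattern of [1], [14]. A long step decreases $F$, and a short step gives a deep cut.

A *proximal step* at $y\in X$ with tolerance $\zeta$ finds $u\in X$, $\rho\in[0,2]$ and $G\in\rho K$ such that, for all $x\in X$,
$$
\langle\nabla F(y),u-y\rangle+\tfrac12|u-y|_K^2\le\langle\nabla F(y)-G,x-y\rangle-\tfrac12\rho^2+\zeta. \tag{8}
$$
For $\|v\|\le2$ we have
$$
\tfrac12|v|_K^2=\max\{-\langle G,v\rangle-\tfrac12\rho^2:\ 0\le\rho\le2,\ G\in\rho K\}.
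$$
So (8) asks for an approximate saddle point of a convex–concave problem, and a solution exists by the minimax theorem. By smoothness and convexity, (8) implies
$$
F(u)+\langle G,x-y\rangle+\tfrac12\rho^2\le F(x)+\zeta\qquad(x\in X). \tag{9}
$$
Let $x^*$ minimize $F$ on $X$, and write $F^*=F(x^*)$.

**Lemma 6.** *Given $\bar x,z\in X$ and $0<\zeta\le1$, one can use $O(\log(2/\zeta))$ proximal steps to find $u\in X$, $\rho\ge0$ and $G\in\rho K$ with*
$$
F(u)\le F(\bar x)-\tfrac12\rho^2+2\zeta,\qquad\langle G,z-x^*\rangle\ge F(u)-F^*-2\zeta .
$$

*Proof.* It suffices to find $y$ on the segment $[\bar x,z]$ and a triple satisfying (9) with $2\zeta$ in place of $\zeta$, such that
$$
\langle G,\bar x-y\rangle\ge0,\qquad\langle G,z-y\rangle\ge0 .
$$
The two claims then follow by taking $x=\bar x$ and $x=x^*$.

If the step at $y=\bar x$ has $\langle G,z-\bar x\rangle\ge0$, use it. If the step at $y=z$ has $\langle G,z-\bar x\rangle\le0$, use that one.

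Otherwise, bisection finds $y,y'$ on the segment with $\|y-y'\|\le\zeta/2$, where $\langle G,z-\bar x\rangle$ is negative for one step and nonnegative for the other. Since $\|G\|_*\le2$, both triples satisfy (9) at $y$ with $2\zeta$. This inequality and the constraint $G\in\rho K$ are convex in $(u,G,\rho)$. Take the convex combination of the two triples for which $\langle G,z-\bar x\rangle=0$. ∎

*Proof of Theorem 3.* (i) Suppose first that an integer $k\in[k_\varepsilon,2k_\varepsilon]$ is given. Put
$$
\delta=\sqrt{k\varepsilon},\qquad N=\lfloor C_0L^5k\rfloor,\qquad M=N+16k+1,\qquad\zeta=\frac{\varepsilon}{4M}.
$$
We have $\delta\ge\varepsilon_0$ and $1+\mathrm{fat}_\delta(K)\le k$. By Theorem 1, no point $\delta$-survives more than $N$ initial rounds with answers in $K$.

A *phase* starts from $\bar x$ with $F(\bar x)\le F^*+2\Delta$, where $\Delta\ge\varepsilon$. It launches a fresh copy of chord cutting, sets $\rho_0=\Delta/(2\delta)$, and repeats the following $M$ times.

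1. Apply Lemma 6 to $\bar x$ and the copy's current point $z$. Replace $\bar x$ by $u$.
2. If $\rho\le\rho_0$, answer the copy with $G/\rho_0\in K$. Otherwise leave it waiting.

Suppose every $u$ in the phase has $F(u)>F^*+\Delta$. Then $\langle G,z-x^*\rangle\ge\Delta/2$ throughout. So $x^*$ $\delta$-survives every answered round, and there are at most $N$ of these.

Summing the first inequality of Lemma 6 gives $\frac12\sum\rho^2\le\Delta+2M\zeta\le2\Delta$. So at most $4\Delta/\rho_0^2=16\delta^2/\Delta\le16k$ iterations are unanswered. This contradicts the choice of $M$. Hence the best point of the phase has error at most $\Delta$.

By (9), one proximal step from any point gives error at most $2+\zeta$. Thus $O(L)$ phases reduce the error to $\varepsilon$. Since $k\le2(n^2+1)$, each use of Lemma 6 costs $O(L)$ calls. The total is $O(L^7k)$. If $k$ is not given, try $k=1,2,4,\dots$ and keep the best point found.

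(ii) We use the local smoothing construction of Guzmán and Nemirovski [8]. We may assume $k=k_\varepsilon-1\ge1$. Then $K$ contains $k$ vectors that are $\delta$-shattered, where $\delta=\sqrt{k\varepsilon}$.

Count the output as a final query, and let $q$ be the number of queries. If $q>k$ we are done. Otherwise keep $q$ of the shattered vectors, and put $\pi(x)=(\langle g_j,x\rangle)_{j\le q}$ and $\alpha=\delta/(2q)$.

At query $x_t$, choose an unused index $j_t$ maximizing $|\pi_j(x_t)|$, and a sign with $\sigma_t\pi_{j_t}(x_t)\ge0$. With $\nu=2+\log q$, define
$$
f_t(z)=\max_{i\le t}\{\sigma_iz_{j_i}-(i-1)\alpha\},\qquad
\tilde f_t(z)=\min_h\Big\{f_t(z+h)+\frac4\alpha\|h\|_\nu^2\Big\}.
$$
Since $f_t$ is $1$-Lipschitz in $\ell_\infty$, the minimizer has $\|h\|_\infty\le\alpha/4$, and $f_t-\alpha/16\le\tilde f_t\le f_t$.

The function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-smooth in $\ell_\nu$, and $\|\cdot\|_\nu\le e\|\cdot\|_\infty$. So the convex function $\tilde f_t$ is $\Theta$-smooth in $\ell_\infty$, with $\Theta=8e^2(\nu-1)/\alpha$. Since $\|\pi(v)\|_\infty\le|v|_K$, the function $F_t=\Theta^{-1}\tilde f_t\circ\pi$ is $K$-smooth. Answer query $t$ according to $F_t$.

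By the choice of $j_t$, we have $f_q=f_t$ within $\ell_\infty$ distance $\alpha/2$ of $\pi(x_t)$. Hence $\tilde f_q=\tilde f_t$ within distance $\alpha/4$, and all answers are consistent with $F_q$.

At the output, $\tilde f_q(\pi(x_q))\ge-(q-1)\alpha-\alpha/16>-\delta/2$. Shattering gives $\min_{\mathcal B}\tilde f_q\circ\pi\le-\delta$. The error therefore exceeds
$$
\frac{\delta}{2\Theta}=\frac{k\varepsilon}{32e^2q(1+\log q)} .
$$
Since $q\le k\le n^2$, error at most $\varepsilon$ requires $q\ge k/(CL)$. ∎

## VII. Conclusion and further discussion

On $\ell_p$ and Schatten-$p$ balls with $1\le p\le2$, a single deterministic polynomial-time algorithm attains the optimal number of subgradient calls for every gradient set, up to logarithmic factors. It also gives nearly optimal mistake bounds and, with a line search, nearly optimal smooth optimization. Two remarks describe the limits of these results.

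**Remark 1.** The algorithm is a theoretical one. We have not optimized $\kappa$ or the powers of $L$, and each round solves two convex programs. It would be useful to have a version whose cost per round is close to that of multiplicative weights.

**Remark 2.** The upper bounds hold on every compact convex subset of $\mathcal B$, but we prove optimality only on $\mathcal B$ itself. The smooth method needs the seminorm for its proximal steps, and its lower bound is proved for deterministic algorithms. Lemmas 1 and 2 hold for any continuous convex regularizer, while Lemmas 3 and 4 use $p\le2$. We do not know whether an efficient algorithm can adapt to every gradient set when $p>2$.
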